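\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gmax}{g_{\max}}
\newcommand{\Topt}{T^{\star}}
\newcommand{\Tfree}{T^{\circ}}

\title{Tight Bounds for Escaping Pessimism Traps with Blind Subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum, Diana, Ravichandran, and Tolbert model a pessimism trap as an incorrect
information cascade with binary signals. They show that a government can steer
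$k$ communities into their correct cascades using subsidies that are blind to
community membership, to past actions, and to what is correct. We determine how
long such a program must last. Suppose each of $k\ge2$ communities has
prevalence at least $g$ and signal strength at least $p$, and failure is allowed
with probability $\delta\le1/4$. Put $\ell=\log(k/\delta)$ and
$L=\max\{1,\ell/\log\frac{p}{1-p}\}$. The optimal worst-case duration is
$\Theta\big(L\ell/(g(2p-1)^2)\big)$, with absolute constants. This is shorter
than the earlier guarantee by a factor of order $kL$, and the lower bound holds
for every blind scheme, including time-varying ones. We also find the exact
leading constant for many equally prevalent communities with a common signal
strength bounded away from $1$, and we extend the formula to unequal communities
when $\delta$ and all prevalences are small.
\end{abstract}

\section{Introduction}

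Economists and philosophers have both asked why reasonable people can settle,
as a group, on a poor choice. In economics, one answer is the information
cascade \cite{banerjee,bhw}: when enough predecessors have acted alike, imitation
becomes rational and private evidence stops reaching the public record. In
philosophy, Morton \cite{morton} describes \emph{pessimism traps}, where
discouraging evidence leads members of a community to modest goals, and their
choices become discouraging evidence for others.

Blum, Diana, Ravichandran, and Tolbert \cite{bdrt} connect these ideas and
propose a remedy. A subsidy of the right size offsets the public record, so the
next action discloses a private signal. A subsidy of the wrong size discloses
nothing and leaves beliefs where they were. A government can therefore serve
many communities at once, without observing any of them, by choosing the size
at random. With $k,g,p,\ell,L$ as in the abstract, their main result
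\cite[Theorem~3 and Remark~3]{bdrt} puts all $k$ communities in correct cascades,
with probability $1-\delta$, after
\begin{equation}\label{eq:old}
O\!\left(\frac{k\,L^2\,\ell}{g\,(2p-1)^2}\right)
\end{equation}
rounds. We ask how many rounds are actually needed in their model.

\subsection{Our Contributions}

Our first result settles the order of the worst-case duration. For all $k\ge2$,
$g\le1/k$, $p\in(1/2,1)$, and $\delta\le1/4$, it is
\begin{equation}\label{eq:new}
\Theta\!\left(\frac{L\,\ell}{g\,(2p-1)^2}\right).
\end{equation}
The upper bound uses independent draws from a distribution that depends only on
$k/\delta$ and the size of the reward. Most of the work is in the lower bound.
A blind government cannot see a community's belief, but it can compute the
distribution of that belief. It might try to gather probability on a few values
and then aim its subsidies there. We show that no such plan beats
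\eqref{eq:new}.

Next, we find the leading constant. Take $k$ equally prevalent communities with
a common $p$ bounded away from $1$, and let indifferent agents follow their
signals, as in \cite{bdrt}. As $k\to\infty$, the optimal duration is
\begin{equation}\label{eq:sharp}
(1+o(1))\,\frac{k\,\log^2(k/\delta)}
{3\,\big(1-2\sqrt{p(1-p)}\big)\,\log\frac{p}{1-p}}\,.
\end{equation}
The scheme attaining it first widens the range of its subsidies and then
narrows it. If the government may not rely on indifference, the $3$ becomes a
$2$.

Finally, we allow communities to differ in prevalence and signal strength. Each
community requires a triangular profile of subsidies, and one subsidy can count
toward several profiles. The duration is governed by the area under their upper
envelope.

To summarize, we prove:
\begin{enumerate}
\item A guarantee shorter than \eqref{eq:old} by a factor of order $kL$, and a
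matching worst-case lower bound for all blind schemes (Theorem~\ref{thm:order}).
\item A formula for the optimal duration of an individual population whose
signal strengths are bounded away from $1$ (Theorem~\ref{thm:instance}). As
$\delta$ and the largest prevalence tend to zero, it is exact to first order if
the strengths are equal or ties are disallowed, and within a factor $3/2$
otherwise.
\item The asymptotic \eqref{eq:sharp}, which holds even for fixed
$\delta\le1/4$ (Corollary~\ref{cor:equal}).
\end{enumerate}

Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:subsidy} gives the
time-varying subsidy and the lower bound for one group, and
Section~\ref{sec:groups} treats $k$ groups. We sketch the arguments in the body
and give complete proofs in the appendices.

\subsection{Related Work}

The closest work is \cite{bdrt}, which also forms a chapter of
\cite{ravichandran}. The model, the random walk formulation, and the idea of
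randomizing over signal-revealing subsidies all come from there. We know of no
later improvement of \eqref{eq:old} and no earlier lower bound for blind
subsidies.

Other remedies for herding change the agents. Sufficiently diverse preferences
restore learning \cite{goeree}, and random subsidies create a similar diversity.
Cheng, Hann-Caruthers, and Tamuz \cite{cheng} give a deterministic protocol for
cooperative agents. Peres, R\'acz, Sly, and Stuhl \cite{fragile} find the optimal
error rate when agents occasionally ignore the history. Transfers that depend on
the public belief are studied by Smith, S{\o}rensen, and Tian \cite{sst} and by
Brandl, Huang, and Jain \cite{bhj}. Here all agents are self-interested
Bayesians, and the government never learns the public belief.

Our lower bound builds on the energy method of Paterson, Peres, Thorup, Winkler,
and Zwick \cite{overhang}, in the form given by Florescu, Peres, and R\'acz
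\cite{fpr}. They combine an energy estimate with the Cauchy--Schwarz inequality
to show that a controller who cannot see a random walker needs order $n^3$
commands to move it a distance $n$ with constant probability. We need to control
small failure probabilities, so we apply the method to the \emph{logarithm} of a
potential, and we localize it. Following a walk through its potential is familiar
from the Chacon--Walsh embedding \cite{chacon}. The square-root likelihood
weighting is standard in hypothesis testing, and fractional likelihood moments
are applied to cascades in \cite{fragile}. To pass from one group to many we use
negative association \cite{jp,dr}.

\section{Preliminaries and Basic Model}\label{sec:prelims}

We first describe the model of \cite{bdrt} as seen by one group. Logarithms are
natural and $x_+=\max\{x,0\}$.

\subsection{Single Sequence Model}

One of two actions, $A$ or $B$, is correct for the group, each with prior
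probability $1/2$. Write $\PP_A$ and $\PP_B$ for the conditional laws. The
correct action pays $R>0$ and the other pays $0$. In each round, independently,
the acting agent belongs to the group with probability $g\in(0,1)$, its
\emph{prevalence}. She receives a private signal that is correct with probability
$p\in(1/2,1)$. Signals are independent given the correct action. She sees the
past subsidies and the timed actions of earlier members of her group, and she
maximizes her expected payoff. If indifferent, she follows her signal.

In round $t$ the government offers $r_t$ for taking $A$. A negative value means
that it offers $|r_t|$ for taking $B$. We describe the subsidy by its
\emph{threshold} $\theta_t$, defined by
\[
r_t=-R\tanh(\theta_t/2),
\]
with $\theta_t=-\infty$ if $r_t\ge R$ and $\theta_t=+\infty$ if $r_t\le-R$.

\begin{definition}[Blind Scheme]
A \emph{blind scheme} of duration $T$ is a random sequence
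$(\theta_1,\dots,\theta_T)$ that is independent of the correct actions, the
arrivals, and the signals. Its entries may have any joint distribution. No
subsidy is offered after round $T$.
\end{definition}

We use the notation
\[
\lambda=\log\frac p{1-p},\qquad
\rho=2\sqrt{p(1-p)}=\frac1{\cosh(\lambda/2)},\qquad
\kappa=1-\rho,\qquad c=g\kappa\lambda,
\]
and call $c$ the \emph{capacity} of the group. Since $\rho^2=1-(2p-1)^2$, we have
$(2p-1)^2/2\le\kappa\le(2p-1)^2$.

\medskip\noindent\textbf{Formulation as Random Walk.}
An agent \emph{reveals} her signal if she would follow it whichever value it
took. Let $X_t$ be the number of $A$ signals minus the number of $B$ signals
revealed in the group by the end of round $t$. Unless stated otherwise, $X_0=0$.
The following is the random walk of \cite{bdrt} in our coordinates. We derive it
in Appendix~\ref{app:walk}.

\begin{lemma}\label{lem:walk}
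A member of the group acting in round $t$ reveals her signal if and only if
$X_{t-1}$ lies in
\[
W_t=\{x\in\ZZ:|\lambda x-\theta_t|\le\lambda\}.
\]
Otherwise her action does not depend on her signal. Without further subsidies,
the group is in a permanent cascade on $A$ if $X_T\ge2$, in one on $B$ if
$X_T\le-2$, and not yet in a cascade if $|X_T|\le1$.
\end{lemma}

Thus $|W_t|\le3$, and $|W_t|\le2$ unless $\theta_t\in\lambda\ZZ$. The group
\emph{succeeds} if it is in the cascade on its correct action after round $T$,
and it \emph{fails} otherwise. Its \emph{Bayes error} is
\[
\err=\frac12\sum_{x\in\ZZ}\min\{\PP_A[X_T=x],\,\PP_B[X_T=x]\}.
\]
This is the least error probability of any guess of the correct action based on
$X_T$. In particular, the group fails with probability at least $\err$.

\subsection{On Our Modeling Choices}

\textbf{Blindness:} The scheme in \cite{bdrt} draws subsidies independently from
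a fixed distribution. We give the government the same information, but let it use
the calendar and correlate its draws. This makes the lower bounds stronger. The
upper bound in \eqref{eq:new} does not use the extra freedom.

\medskip\noindent\textbf{Ties:} A threshold in $\lambda\ZZ$ reaches a third
position only because of how indifferent agents act. Since this affects the
leading constant, we also treat schemes that avoid ties.

\section{Time-Varying Subsidy}\label{sec:subsidy}

Suppose the group should fail with probability about $e^{-H}$. Its public
log-odds reach a wrong value of magnitude $|\theta|$ with probability at most
$e^{-|\theta|}$. A trap at that depth therefore needs only enough attention to
supply the remaining factor $e^{-(H-|\theta|)}$. This suggests that the density
of thresholds near $\theta$ should be proportional to $(H-|\theta|)_+$. Timing
matters too, since a group released from a deep trap must still cross the
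shallow ones.

Algorithm~\ref{alg:sweep} turns a desired density $\varphi$ into a schedule. For
a triangular $\varphi$, the region $K$ is a diamond, so the range of thresholds
grows and then shrinks.

\begin{algorithm}[ht]
\caption{Sweeping a Profile}\label{alg:sweep}
\begin{algorithmic}[1]
\REQUIRE A continuous, compactly supported $\varphi:\RR\to[0,\infty)$, not
identically zero
\STATE $K\gets\{(\tau,\vartheta):2|\tau|<\varphi(\vartheta)\}$ and
$T\gets\lceil\int\varphi\rceil$
\STATE Choose $-\frac12\max\varphi=\tau_0<\dots<\tau_T=\frac12\max\varphi$ so
that the slices $K_t=K\cap\{\tau_{t-1}\le\tau\le\tau_t\}$ have equal area
\FOR{$t=1,\dots,T$}
\STATE Draw a fresh uniform point of $K_t$ and let $\vartheta_t$ be its second
coordinate
\STATE \emph{Plain version:} $\theta_t\gets\vartheta_t$.
\emph{Rounded version:} $\theta_t\gets$ the point of $\lambda\ZZ$ nearest to
$\vartheta_t$
\STATE Offer the subsidy $r_t=-R\tanh(\theta_t/2)$
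\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sweep}
Let $w=2$ for the plain version of Algorithm~\ref{alg:sweep} and $w=3$ for the
rounded version. Suppose that $H\ge3\lambda+2$ and
$\varphi(\theta)\ge(H-|\theta|)/(wc)$ for all $\theta$. Then the group fails with
probability at most $2He^{6\lambda+2-H}$. This holds for either correct action
and any starting position $X_0\in\{-2,\dots,2\}$, including an incorrect cascade.
\end{thm}

\noindent\textbf{Proof Sketch.}
After weighting by the square root of the likelihood ratio, each revealed signal
removes a fraction $\kappa$ of the weight. Inside the diamond this happens at a
steady rate in the clock $\tau$. We add a correction of order $He^{-H}$ to account
for time spent outside, and obtain a supermartingale that dominates the indicator
of failure. See Appendix~\ref{app:sweep}. \hfill$\square$

\medskip
When $g$ is small and $H$ is large, essentially this many thresholds are
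necessary, both in total and within each long interval.

\begin{thm}\label{thm:lower}
Let deterministic thresholds $\theta_1,\dots,\theta_T$ give Bayes error
$\err\le e^{-h}/2$, where $h>0$. Let $w=2$ if no $\theta_t$ lies in $\lambda\ZZ$,
and $w=3$ otherwise.
\begin{enumerate}
\item[(a)] The duration satisfies
\[
T\ge\frac{1-g}{wg\kappa}\cdot\frac{h^2}{h+4}\cdot\max\Big\{1,\frac h\lambda\Big\}.
\]
\item[(b)] Every half-open interval $J\subseteq[-m,m]$ of length
$b\ge3\lambda+8$ satisfies
\[
\#\{t:\theta_t\in J\}\ge\frac{(1-g)(b-3\lambda-4)(h-m-5)_+}{wc}.
\]
\end{enumerate}
\end{thm}

\noindent\textbf{Proof Sketch.}
We define a potential $U_t$ on $\ZZ$ with $U_T(0)=2\err$ that changes in round
$t$ only on $W_t$. The function $V_t=-\log U_t$ starts at $\lambda|y|/2$ and
always has slope at most $\lambda/2$ in absolute value. Raising $V_t(0)$ to $h$
therefore adds area at least $h^2/\lambda$ under its graph. A round can add
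unusually much area where $V_t$ is sharply convex, but this consumes Dirichlet
energy, which is in limited supply. Accounting for the energy on all of $\ZZ$
gives (a), and on an interval gives (b). See Appendix~\ref{app:lower}.
\hfill$\square$

\section{Extension to Multiple Groups}\label{sec:groups}

\subsection{Formally Defining the Setting}

\begin{definition}[Population]
A \emph{population} consists of $k\ge2$ groups with positive prevalences $g_j$
summing to $1$ and signal strengths $p_j\in(1/2,1)$. Their correct actions are
independent and uniform. In each round, independently, the agent comes from group
$j$ with probability $g_j$ and behaves as in Section~\ref{sec:prelims}. All groups
start with empty histories and face the same thresholds. We write
$\lambda_j,c_j,\err_j$ for the quantities of group $j$, and $\gmax=\max_jg_j$.
\end{definition}

\begin{definition}[Optimal Duration]
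Given a population and $\delta$, let $\Topt$ be the least duration of a blind
scheme under which, with probability at least $1-\delta$, all groups succeed. A
scheme is \emph{tie-free} if almost surely no $\theta_t$ lies in
$\bigcup_j\lambda_j\ZZ$. Let $\Tfree\ge\Topt$ be the least such duration among
tie-free schemes.
\end{definition}

\subsection{Main Results}

\begin{thm}\label{thm:order}
Let $k\ge2$, $0<g\le1/k$, $1/2<p<1$, and $0<\delta\le1/4$. Put
$\ell=\log(k/\delta)$, and define $\lambda,\kappa$ from $p$.
\begin{enumerate}
\item[(a)] Let $H=\ell+\log4$, and draw the thresholds independently and uniformly
from $[-2H,2H]$. In every population of $k$ groups with all $g_j\ge g$ and
$p_j\ge p$, all groups succeed with probability at least $1-\delta$ whenever
\[
T\ge\frac{8H\max\{1,H/\lambda\}}{g(2p-1)^2}.
\]
\item[(b)] Let $h=\ell-\log5$. If $k-1$ of the groups have prevalence $g$ and
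strength $p$, then
\[
\Topt\ge\frac{1-g}{3g\kappa}\cdot\frac{h^2}{h+4}\cdot
\max\Big\{1,\frac h\lambda\Big\}.
\]
\end{enumerate}
Consequently, the largest value of $\Topt$ over the populations in (a) is within
absolute constant factors of $\ell\max\{1,\ell/\lambda\}/(g(2p-1)^2)$.
\end{thm}

\noindent\textbf{Proof Sketch.}
For (a), a failing walk must go far in the wrong direction, return from far in the
right direction, or stay near the origin throughout. Exponential moments bound each
event. For (b), we need a converse to the union bound, which the next lemma
supplies. It yields a group with Bayes error $O(\delta/k)$, to which we apply
Theorem~\ref{thm:lower}(a). See Appendix~\ref{app:groups}. \hfill$\square$

\begin{lemma}\label{lem:product}
For deterministic thresholds, all groups succeed with probability at most
$\prod_j(1-\err_j)$. Hence, if they all succeed with probability at least
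$1-\delta$ and $\delta\le1/4$, then $\sum_j\err_j\le5\delta/4$.
\end{lemma}

We now turn to an individual population. Number its groups so that
$c_1\le\dots\le c_k$, and define
\begin{equation}\label{eq:psi}
\psi(\theta)=\max_{1\le j\le k}\frac{\big(\log(j/\delta)-|\theta|\big)_+}{c_j},
\qquad \Psi=\int_\RR\psi(\theta)\,d\theta.
\end{equation}
The ratio $\Psi/\psi(0)$ measures the width of this profile. It is at least
$\log(1/\delta)$, as one sees by integrating the triangle that is highest at $0$.

\begin{thm}\label{thm:instance}
For every $\eta\in(0,1)$ and $\bar p\in(1/2,1)$ there is a constant
$C=C(\eta,\bar p)$ with the following property. Suppose that $\delta\le1/4$, that
all $p_j\le\bar p$, and that $\Psi\ge C\psi(0)$ (which holds whenever
$\delta\le e^{-C}$). Then
\begin{gather*}
(1-\eta)(1-\gmax)\frac\Psi2\;\le\;\Tfree\;\le\;(1+\eta)\frac\Psi2,\\
(1-\eta)(1-\gmax)\frac\Psi3\;\le\;\Topt\;\le\;\Tfree.
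\end{gather*}
If in addition all $p_j$ are equal, then $\Topt\le(1+\eta)\Psi/3$.
\end{thm}

\noindent\textbf{Proof Sketch.}
For the upper bounds, run Algorithm~\ref{alg:sweep} on a slight enlargement of
$\psi/w$. For the lower bounds, Lemma~\ref{lem:product} shows that one of the $j$
groups of least capacity has Bayes error $O(\delta/j)$. By
Theorem~\ref{thm:lower}(b), the thresholds must then cover the $j$th triangle in
\eqref{eq:psi}. We choose the most demanding $j$ separately in each interval and
add up. See Appendix~\ref{app:instance}. \hfill$\square$

\begin{cor}\label{cor:equal}
Fix $\bar p<1$. Let all $k$ groups have prevalence $1/k$ and strength $p$. As
$k\to\infty$, uniformly in $p\in(1/2,\bar p]$ and $\delta\in(0,1/4]$,
\[
\Topt=(1+o(1))\frac{k\log^2(k/\delta)}{3\kappa\lambda},\qquad
\Tfree=(1+o(1))\frac{k\log^2(k/\delta)}{2\kappa\lambda}.
\]
\end{cor}

\begin{proof}
Here $\Psi=k\log^2(k/\delta)/(\kappa\lambda)$, while
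$\Psi/\psi(0)=\log(k/\delta)\to\infty$ and $\gmax\to0$. Apply
Theorem~\ref{thm:instance}.
\end{proof}

\begin{rmk}
As $p\to1/2$ we have $\kappa\lambda\sim(2p-1)^3$. For many equal groups with weak
signals, the guarantee \eqref{eq:old} has order $k^2\log^3(k/\delta)/(2p-1)^4$,
whereas the optimum is asymptotic to $k\log^2(k/\delta)/(3(2p-1)^3)$.
\end{rmk}

\section{Discussion and Implications}

The bounds measure what blindness costs. A government that saw each agent's group
and history could make every agent reveal her signal. The exponential moment bound
\eqref{eq:stay} below, applied with $a=g$ on all of $\ZZ$, shows that
$\lceil2\log(2k/\delta)/(g(2p-1)^2)\rceil$ rounds would then suffice. In the worst
case, a blind government needs a further factor of order $L$, which is roughly the
number of depths at which it must look for a trapped community.

Two questions about constants remain open. When some group is a fixed fraction of
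the population, the bounds of Theorem~\ref{thm:instance} differ by the factor
$1-\gmax$. When strengths differ and ties may be exploited, we have not determined
where the constant for $\Topt$ lies between $1/3$ and $1/2$.

\appendix

\section{Formulation as a Random Walk}\label{app:walk}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
The subsidies and arrivals carry no information about the correct action. Suppose
inductively that the public log-odds of $A$ are $\lambda x$, where $x=X_{t-1}$.
Encode the signal as $\xi=1$ for $A$ and $\xi=-1$ for $B$. The expected payoff of
$A$ minus that of $B$ is
\[
R\tanh\big(\lambda(x+\xi)/2\big)-R\tanh(\theta_t/2).
\]
If $\theta_t<\lambda(x-1)$, the agent takes $A$ with either signal. If
$\theta_t>\lambda(x+1)$, she takes $B$ with either signal. In both cases the public
log-odds are unchanged. In the remaining case she follows her signal, using the tie
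rule at the endpoints, and the public log-odds become $\lambda(x+\xi)$. This
completes the induction. The last assertion is the case of threshold $0$.
\end{proof}

For functions on $\ZZ$, define
\[
(Mf)(x)=\frac\rho2\big(f(x-1)+f(x+1)\big),\qquad G(x)=e^{-\lambda|x|/2}.
\]
The operator $M$ preserves pointwise inequalities. Direct computation gives
\begin{equation}\label{eq:ident}
\begin{gathered}
pe^{-\lambda/2}=(1-p)e^{\lambda/2}=\rho/2,\qquad M1=1-\kappa,\\
Me^{\pm\lambda x/2}=e^{\pm\lambda x/2},\qquad G-MG=(2p-1)\one_{\{0\}}.
\end{gathered}
\end{equation}

The next lemma introduces the potential. We let the arrival probability depend on
the round, so that we can later condition on the arrivals.

\begin{lemma}[Potential]\label{lem:potential}
Fix deterministic thresholds and $X_0=0$. Suppose that a member of the group acts in
round $t$ with probability $\pi_t\in[0,1]$, independently across rounds. Put
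$a_t=\pi_t\one_{W_t}$ and
\[
\mu_t(x)=e^{-\lambda x/2}\,\PP_A[X_t=x],\qquad U_t(y)=\sum_xG(y-x)\mu_t(x).
\]
Then:
\begin{enumerate}
\item[(i)] $U_0=G$ and $U_T(0)=2\err$.
\item[(ii)] $U_t>0$ and $|\log U_t(y+1)-\log U_t(y)|\le\lambda/2$.
\item[(iii)] Pointwise, $U_t=(1-a_t)U_{t-1}+a_tMU_{t-1}\le U_{t-1}$.
\item[(iv)] $\err$ is nonincreasing in each $\pi_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:walk} and the first identity in \eqref{eq:ident},
\begin{equation}\label{eq:mu}
\mu_t=\mu_{t-1}-(\mathrm{Id}-M)(a_t\mu_{t-1}),\qquad\mu_0=\one_{\{0\}}.
\end{equation}
The function $e^{\lambda x/2}\PP_B[X_t=x]$ obeys the same recursion, so it also
equals $\mu_t(x)$. Hence $\min\{\PP_A[X_T=x],\PP_B[X_T=x]\}=G(x)\mu_T(x)$, which
gives (i). Part (ii) holds for each translate of $G$, and so for every nonzero
nonnegative combination of translates.

Convolution with $G$ commutes with $M$. By \eqref{eq:ident}, therefore,
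$U_t-MU_t=(2p-1)\mu_t\ge0$. Convolving \eqref{eq:mu} with $G$ gives
\[
U_t=U_{t-1}-(2p-1)a_t\mu_{t-1}=U_{t-1}-a_t(U_{t-1}-MU_{t-1}),
\]
which is (iii). For (iv), let primes refer to probabilities $\pi'_t\ge\pi_t$. If
$U'_{t-1}\le U_{t-1}$, then, using $MU'_{t-1}\le U'_{t-1}$,
\[
U'_t\le(1-a_t)U'_{t-1}+a_tMU'_{t-1}\le U_t.
\]
Induction and (i) finish the proof.
\end{proof}

\section{Time-Varying Subsidy Proofs}

\subsection{Proof of Theorem~\ref{thm:sweep}}\label{app:sweep}

The hypothesis is preserved by reflection, so assume that $A$ is correct. The
thresholds are independent across rounds, so $X_t$ is a Markov chain. From $x$ it
moves in round $t$ with probability $a_t(x)=g\,\PP[x\in W_t]$, and a move goes to the
right with probability $p$. Put $h=H-3\lambda-2\ge0$. For a position $x$ write
$z=\lambda(x-1)$, so that failure means ending with $z\le0$.

\medskip\noindent\textbf{The clock.}
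Let $\sigma_t=h/2-wc\tau_t$, which decreases with $t$, and let $s_t$ be the point of
$[0,h]$ nearest to $\sigma_t$. Since $wc\max\varphi\ge H$, we have $s_0=h$ and
$s_T=0$. We claim that
\begin{equation}\label{eq:active}
|z|\le h,\quad s_{t-1}>\frac{|z|}2,\quad s_t<h-\frac{|z|}2
\qquad\Longrightarrow\qquad \kappa a_t(x)\ge s_{t-1}-s_t.
\end{equation}
Let $Q=[|z|/2,\,h-|z|/2]$, and let $Q^+$ be $Q$ extended by $1$ at each end. In both
versions of the algorithm, $x\in W_t$ whenever $|\vartheta_t-\lambda x|<w\lambda/2$.
Every $\vartheta$ in this interval has $|\vartheta|\le|z|+5\lambda/2$, and so
$wc\varphi(\vartheta)>h-|z|+2$. Consequently $(\tau,\vartheta)\in K$ whenever
$h/2-wc\tau\in Q^+$. The slice $K_t$ has area at most $1$, so
\[
\kappa a_t(x)\ge\kappa g\cdot w\lambda\cdot
\frac{\operatorname{length}([\sigma_t,\sigma_{t-1}]\cap Q^+)}{wc}
=\operatorname{length}([\sigma_t,\sigma_{t-1}]\cap Q^+).
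\]
Under the hypotheses of \eqref{eq:active}, we have $\sigma_{t-1}\ge s_{t-1}$ and
$\sigma_t\le s_t$, so $[\sigma_t,\sigma_{t-1}]$ meets $Q$. If this interval were not
contained in $Q^+$, the length above would be at least $1$, contradicting
$\kappa a_t(x)<1$. The length is therefore
$\sigma_{t-1}-\sigma_t\ge s_{t-1}-s_t$, proving \eqref{eq:active}.

\medskip\noindent\textbf{A one-round inequality.}
For $s\in[0,h]$ define
\[
v_s(x)=e^{-s}+2(1+s)e^{-h}\cosh(z/2),\qquad u_s(x)=\min\{e^{-|z|/2},v_s(x)\}.
\]
Fix $t$ and $x$, and abbreviate $s=s_{t-1}$, $s'=s_t$, and $a=a_t(x)$. We show that
\begin{equation}\label{eq:super}
Y:=(1-a)u_{s'}(x)+a(Mu_{s'})(x)\le u_s(x).
\end{equation}
Bounding $u_{s'}$ by each of its two terms and using \eqref{eq:ident} gives
\[
Y\le e^{-|z|/2}\qquad\text{and}\qquad Y\le v_{s'}(x)-\kappa ae^{-s'}.
\]
It remains to prove $Y\le v_s(x)$. There are three cases.
\begin{enumerate}
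\item If $|z|>h$ or $s\le|z|/2$, then
$v_s(x)\ge\max\{e^{-h+|z|/2},e^{-s}\}\ge e^{-|z|/2}\ge Y$.
\item If $s'\ge h-|z|/2$, then $\partial_rv_r(x)=-e^{-r}+2e^{-h}\cosh(z/2)\ge0$ for
$r\ge s'$. Hence $Y\le v_{s'}(x)\le v_s(x)$.
\item Otherwise \eqref{eq:active} applies, and
$Y\le v_{s'}(x)-(s-s')e^{-s'}\le v_s(x)$, because $e^{-s'}(1-(s-s'))\le e^{-s}$.
\end{enumerate}

\noindent\textbf{The supermartingale.}
Let $F_t=e^{-\lambda(X_t-1)/2}u_{s_t}(X_t)\ge0$. By the first identity in
\eqref{eq:ident}, $\EE_A[F_t\mid X_{t-1}=x]=e^{-z/2}Y$. So \eqref{eq:super} makes
$F_t$ a supermartingale. Since $v_0\ge1$, we have $u_0=e^{-|z|/2}$, and thus $F_T=1$
whenever $X_T\le1$. At the start $z\ge-3\lambda$. Therefore
\[
\PP_A[X_T\le1]\le F_0\le e^{-h}\big(e^{-z/2}+(1+h)(1+e^{-z})\big)
\le(2h+3)e^{3\lambda-h}\le2He^{6\lambda+2-H}.
\]
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

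Apply Lemma~\ref{lem:potential} with $\pi_t=g$, and set $V_t=-\log U_t$. Then
$V_T(0)\ge h$. Both claimed bounds are nondecreasing in $h$, so we may take
$h=V_T(0)$. Write $\nabla f(y)=f(y+1)-f(y)$ and $\Delta f(y)=f(y+1)+f(y-1)-2f(y)$,
and put
\[
d_t=V_t-V_{t-1},\qquad \bar V_t=\tfrac12(V_t+V_{t-1}),\qquad D=V_T-V_0=\sum_td_t.
\]
By Lemma~\ref{lem:potential}, $d_t$ is nonnegative and vanishes outside $W_t$, which
has at most $w$ points. Also $V_0(y)=\lambda|y|/2$ and $|\nabla V_t|\le\lambda/2$.
Hence $D$ has finite support, and
\begin{equation}\label{eq:tent}
|\nabla D|\le\lambda,\qquad D(0)=h,\qquad D(y)\ge(h-\lambda|y|)_+.
\end{equation}
We will use the telescoping identity
\begin{equation}\label{eq:telescope}
-\sum_t\nabla d_t(y)\,\nabla\bar V_t(y)
=\frac12\Big(\frac{\lambda^2}4-\big(\nabla V_T(y)\big)^2\Big).
\end{equation}

\medskip\noindent\textbf{A one-round inequality.}
Define
\[
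\beta=\frac{g\kappa}{1-g},\qquad
\gamma=\frac\rho{2\kappa}=\frac1{2(\cosh(\lambda/2)-1)}\le\frac4{\lambda^2},\qquad
\zeta=1-g+g\rho=1-g\kappa.
\]
Let $y\in W_t$. Lemma~\ref{lem:potential}(iii), the AM--GM inequality, and then
convexity of the exponential give
\[
e^{-d_t(y)}\ge1-g+g\rho\,e^{-\Delta V_{t-1}(y)/2}
\ge\zeta\exp\Big(-\frac{g\rho}{2\zeta}\Delta V_{t-1}(y)\Big).
\]
Since $-\zeta\log\zeta\le1-\zeta=g\kappa$, it follows that
$\zeta d_t(y)\le g\kappa+\frac{g\rho}2\Delta V_{t-1}(y)$. Moreover,
\[
\Delta V_{t-1}(y)=\Delta\bar V_t(y)-\tfrac12\Delta d_t(y)\le\Delta\bar V_t(y)+d_t(y),
\]
because $d_t(y\pm1)\ge0$. As $\zeta-g\rho/2\ge1-g$, we obtain
$d_t(y)\le\beta(1+\gamma\Delta\bar V_t(y))$. Multiplying by $d_t(y)$ yields
\begin{equation}\label{eq:key}
d_t(y)^2\le\beta\big(d_t(y)+\gamma\,d_t(y)\Delta\bar V_t(y)\big).
\end{equation}
This also holds for $y\notin W_t$, where both sides vanish.

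\medskip\noindent\textbf{Part (a).}
Let $S=\sum_yD(y)$. By \eqref{eq:tent}, $S\ge h$. Also $S\ge h^2/\lambda$, since the
trapezoid rule overestimates the integral of the convex function $(h-\lambda y)_+$
over $[0,\infty)$.

The bound $|\nabla V_T|\le\lambda/2$ implies
\[
\frac{\lambda^2}4-(\nabla V_T(y))^2\le
\begin{cases}
\lambda\big(\lambda/2-\nabla V_T(y)\big)=-\lambda\nabla D(y),&y\ge0,\\
\lambda\big(\lambda/2+\nabla V_T(y)\big)=\lambda\nabla D(y),&y<0.
\end{cases}
\]
The right side sums to $2\lambda h$. Summation by parts and \eqref{eq:telescope} now
give $\sum_{t,y}d_t(y)\Delta\bar V_t(y)\le\lambda h$. At most $wT$ of the numbers
$d_t(y)$ are nonzero, so Cauchy--Schwarz and \eqref{eq:key} give
\[
\frac{S^2}{wT}\le\sum_{t,y}d_t(y)^2\le\beta\Big(S+\frac{4h}\lambda\Big)
\le\beta S\Big(1+\frac4h\Big).
\]
Rearranging and using $S\ge h\max\{1,h/\lambda\}$ proves (a).

\medskip\noindent\textbf{Part (b).}
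We may assume $h>m+5$. Let $I=\{y_0,\dots,y_1\}$ be the set of integers $y$ with
$[\lambda y-\lambda,\lambda y+\lambda]\subseteq J$, and let $n=|I|$. Then
$\lambda n\ge b-3\lambda\ge8$. Put
\[
S_I=\sum_{y\in I}D(y),\qquad N=\sum_t|W_t\cap I|.
\]
If $W_t$ meets $I$, then $\theta_t\in J$. So $N\le w\,\#\{t:\theta_t\in J\}$.

For $y\in W_t$, combine \eqref{eq:key} with $d_t(y)^2\ge2\beta d_t(y)-\beta^2$. This
gives the following inequality, which is trivial for other $y$:
\begin{equation}\label{eq:linear}
d_t(y)\le\beta\,\one_{W_t}(y)+\gamma\,d_t(y)\Delta\bar V_t(y).
\end{equation}
Summation by parts on $I$ reads
\[
\sum_{y\in I}d_t(y)\Delta\bar V_t(y)
=d_t(y_1)\nabla\bar V_t(y_1)-d_t(y_0)\nabla\bar V_t(y_0-1)
-\sum_{y=y_0}^{y_1-1}\nabla d_t(y)\nabla\bar V_t(y).
\]
By \eqref{eq:telescope} and $|\nabla\bar V_t|\le\lambda/2$, the sum of this over $t$
is at most $\frac\lambda2(D(y_0)+D(y_1))+n\lambda^2/8$. By \eqref{eq:tent},
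$D(y_0)+D(y_1)\le2D(y)+\lambda n$ for every $y\in I$, and averaging gives
$D(y_0)+D(y_1)\le2S_I/n+\lambda n$. Summing \eqref{eq:linear} over $t$ and $y\in I$,
and using $\gamma\le4/\lambda^2$, we conclude that
\[
S_I\le\beta N+\frac{4S_I}{\lambda n}+\frac{5n}2.
\]
Now $1-4/(\lambda n)\ge1/2$, and $S_I\ge n(h-m)$ by \eqref{eq:tent}. Hence
\[
\beta N\ge\Big(1-\frac4{\lambda n}\Big)(S_I-5n)
\ge\frac{(\lambda n-4)(h-m-5)}\lambda\ge\frac{(b-3\lambda-4)(h-m-5)}\lambda.
\]
Since $\beta\lambda=c/(1-g)$, this proves (b). \hfill$\square$

\section{Details for Extension to Multiple Groups}\label{app:groups}

\subsection{Proof of Lemma~\ref{lem:product}}

We use the following standard consequence of negative association.

\begin{fact}[\cite{jp,dr}]\label{fact:na}
Place $T$ balls independently into $k$ bins, with arbitrary probabilities, and let
$B_{t,j}$ indicate that ball $t$ lands in bin $j$. If
$f_1,\dots,f_k:\{0,1\}^T\to[0,\infty)$ are coordinatewise nondecreasing, then
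\[
\EE\prod_jf_j(B_{1,j},\dots,B_{T,j})\le\prod_j\EE f_j(B_{1,j},\dots,B_{T,j}).
\]
\end{fact}

Let $B_{t,j}$ indicate that the agent in round $t$ is from group $j$. Let $1-f_j$ be
the Bayes error of group $j$ given the arrivals, that is, the quantity $\err$ of
Lemma~\ref{lem:potential} with $\pi_t=B_{t,j}$. Given the arrivals, the groups evolve
independently, and group $j$ succeeds with probability at most $f_j$. By
Lemma~\ref{lem:potential}(iv), $f_j$ is nondecreasing. By
Lemma~\ref{lem:potential}(i), the Bayes error is a fixed linear function of the law of
$X_T$ under $\PP_A$, so $\EE f_j=1-\err_j$. Fact~\ref{fact:na} proves the first claim.
For the second,
\[
\sum_j\err_j\le-\sum_j\log(1-\err_j)\le-\log(1-\delta)\le5\delta/4.
\]
\hfill$\square$

\medskip
This lemma also handles randomized schemes. The thresholds of a blind scheme are public
and independent of everything else, so its success probability is the average of the
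success probabilities of its realizations. If the scheme succeeds with probability at
least $1-\delta$, then so does some realization, which can be chosen tie-free if the
scheme is. In the lower bounds below we therefore fix deterministic thresholds with
\begin{equation}\label{eq:sum}
\sum_j\err_j\le5\delta/4.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:order}}

\textbf{Part (a).}
Fix a group $j$, and assume by symmetry that $A$ is correct for it. Its walk $X_t$ is a
Markov chain. Let $n=\lceil H/\lambda_j\rceil$. For $1\le x\le n$, the interval of length
$\min\{\lambda_j,H\}$ starting at $\lambda_j(x-1)$ lies in $[0,2H]$, and every threshold
in it reveals the signal at position $x$. The interval for $x=1$ also works for $x=0$,
and negative positions are symmetric. So from every $x\in[-n,n]$ the walk moves with
probability at least
\[
a=\frac{g\min\{\lambda,H\}}{4H}=\frac g{4\max\{1,H/\lambda\}}.
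\]
If $X_T\le1$, then one of three events occurs.
\begin{enumerate}
\item The walk hits $-n-1$. Since $e^{-\lambda_jX_t}$ is a nonnegative martingale, the
maximal inequality bounds the probability by $e^{-\lambda_j(n+1)}\le e^{-H}$.
\item The walk hits $n+1$ and later hits $1$. The same martingale, restarted at the
first visit to $n+1$, bounds the probability by $e^{-\lambda_jn}\le e^{-H}$.
\item The walk stays in $[-n,n]$ through round $T$, and $X_T\le1$.
\end{enumerate}
For the third event, a move multiplies $(2p_j)^{-X_t}$ in expectation by
\[
\frac{p_j}{2p_j}+(1-p_j)\,2p_j=1-\frac{(2p_j-1)^2}2.
\]
Also $(2p_j)^{-X_T}\ge1/2$ when $X_T\le1$. By induction on the rounds and Markov's
inequality, the third event has probability at most
\begin{equation}\label{eq:stay}
2\Big(1-\frac{a(2p-1)^2}2\Big)^T\le2\exp\Big(-\frac{a(2p-1)^2T}2\Big).
\end{equation}
For the stated $T$ this is at most $2e^{-H}$. Group $j$ thus fails with probability at
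most $4e^{-H}=\delta/k$, and a union bound proves (a).

\medskip\noindent\textbf{Part (b).}
By \eqref{eq:sum}, one of the $k-1$ specified groups has
\[
2\err_j\le\frac{5\delta}{2(k-1)}\le\frac{5\delta}k=e^{-h}.
\]
Here $h>0$ because $\ell\ge\log8$. Theorem~\ref{thm:lower}(a) gives the bound.

\medskip\noindent\textbf{Comparing the bounds.}
Since $\ell\ge\log8$, we have $\ell/5\le h\le\ell\le H\le2\ell$, and $h/(h+4)$ is bounded
below by a positive absolute constant. Also $1-g\ge1/2$ and $\kappa\le(2p-1)^2$. The
population with common strength $p$ and prevalences $g,\dots,g,1-(k-1)g$ satisfies the
hypotheses of both parts. This proves the final assertion. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:instance}}\label{app:instance}

Write $\bar\lambda=\log(\bar p/(1-\bar p))$ and $\ell_j=\log(j/\delta)>1$. All constants
below depend only on $\eta$ and $\bar p$.

\medskip\noindent\textbf{Upper bounds.}
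Use the plain version of Algorithm~\ref{alg:sweep}, with $w=2$, which is tie-free because
its thresholds have densities. For the last assertion of the theorem, where the $p_j$ are
equal, use the rounded version with $w=3$. Let $\alpha=\eta/4$, let $b\ge3\bar\lambda+2$
be a constant to be chosen, and set
\[
H_j=(1+\alpha)\ell_j+b,\qquad \varphi(\theta)=\max_j\frac{(H_j-|\theta|)_+}{wc_j}.
\]
Put $\nu=(1+\alpha/2)/(1+\alpha)<1$. There is a constant $C_1$ with
$He^{-H}\le C_1e^{-\nu H}$ for all $H\ge0$. By Theorem~\ref{thm:sweep}, the probability
that some group fails is at most
\[
2C_1e^{6\bar\lambda+2-\nu b}\sum_{j\ge1}(\delta/j)^{1+\alpha/2}.
\]
The series converges, so we can fix $b$ such that this is at most $\delta$ for all
$\delta\le1/4$.

It remains to bound the duration. On $|\theta|\ge b$, the substitution
$|\theta|=b+(1+\alpha)u$ shows that $w\varphi$ has integral $(1+\alpha)^2\Psi$. On
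$|\theta|\le b$ we have $w\varphi\le(2+b)\psi(0)$, since $\ell_j>1$. Finally,
$\bar\lambda\psi(0)\ge1$, because $c_1\le\bar\lambda$. So for a constant $C_2$,
\[
wT=w\Big\lceil\int\varphi\Big\rceil\le(1+\eta/4)^2\Psi+C_2\psi(0).
\]
This is at most $(1+\eta)\Psi$ when $C\ge3C_2/\eta$.

\medskip\noindent\textbf{Lower bounds.}
Fix thresholds satisfying \eqref{eq:sum}. Let $w=2$ if they are tie-free and $w=3$
otherwise. For each $j$, some group $i\le j$ has
\[
2\err_i\le\frac{5\delta}{2j}\le e^{-(\ell_j-1)}.
\]
This group has $c_i\le c_j$, $g_i\le\gmax$, and $\lambda_i\le\bar\lambda$.

Now let $b=2(3\bar\lambda+4)/\eta\ge3\bar\lambda+8$. Consider a half-open interval
$J\subseteq[-m,m]$ of length $b$. Apply Theorem~\ref{thm:lower}(b) to group $i$ with
$h=\ell_j-1$, and then maximize over $j$. This gives
\[
\#\{t:\theta_t\in J\}\ge\frac{(1-\gmax)(1-\eta/2)}w\;b\,\psi(m+6).
\]
For each $n\ge1$, use this with $m=nb$ on the intervals $[(n-1)b,nb)$ and
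$[-nb,-(n-1)b)$. These intervals are disjoint. Since $\psi$ is even and nonincreasing on
$[0,\infty)$,
\[
2\sum_{n\ge1}b\,\psi(nb+6)\ge2\int_{b+6}^\infty\psi\ge\Psi-2(b+6)\psi(0).
\]
The right side is at least $(1-\eta/2)\Psi$ when $C\ge4(b+6)/\eta$. Therefore
$T\ge(1-\eta)(1-\gmax)\Psi/w$, which gives both lower bounds. \hfill$\square$

\end{document}
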